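```latex
\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Rm}{Rm}

\begin{document}

\title[Inertia, over-relaxation and Gromov hyperbolicity]{The relaxed-inertial proximal point algorithm on Hadamard manifolds: Gromov hyperbolicity and a dichotomy in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the proximal point algorithm with constant inertia $\alpha$, constant relaxation $\rho$ and step sizes in a compact subinterval of $(0,\infty)$. It is applied to solvable monotone inclusions and equilibrium problems with everywhere defined resolvents, on Hadamard manifolds of bounded geometry. If $\alpha$ and $|\rho-1|$ lie below a threshold depending only on the step size interval, we prove convergence, with a uniform rate for the residuals, as soon as two consecutive steps are short enough relative to the curvature bound. The distance to the solutions does not enter this condition. On Gromov hyperbolic manifolds of bounded geometry, all sufficiently small $\alpha$ and $|\rho-1|$ consequently give convergence from every starting point. For universal covers of closed nonpositively curved $3$-manifolds and nondegenerate step size intervals we prove the converse: unless the cover is flat or Gromov hyperbolic, every $(\alpha,\rho)\in[0,1)\times[1,2)$ other than $(0,1)$ produces a cycle on some monotone equilibrium problem. For these manifolds, the fundamental group alone decides whether extrapolation is safe.
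\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and motivation}

Let $A$ be a maximally monotone operator on a Hilbert space, with resolvents $J_\beta$. The relaxed-inertial proximal point algorithm
\[
y_k:=x_k+\alpha(x_k-x_{k-1}),\qquad z_k:=J_{\beta_k}y_k,\qquad x_{k+1}:=(1-\rho)y_k+\rho z_k
\]
combines the two standard ways of speeding up the search for a zero of $A$. Provided that a zero exists and $\inf\beta_k>0$, weak convergence was shown by Eckstein and Bertsekas \cite{EB} for $\alpha=0$, $\rho\in(0,2)$, and by Alvarez and Attouch \cite{AA} for $\rho=1$, $\alpha<1/3$. See \cite{AC} for the combination. These ranges depend neither on the problem nor on the starting point.

The plain method, with $(\alpha,\rho)=(0,1)$, converges on every Hadamard manifold, for monotone vector fields \cite{LLM} and for monotone equilibrium problems \cite{CLMM}. Both modifications still make sense there, since geodesics can be extended. Inertial steps of this kind appear in \cite{KCK}, and Despr\'es and Pischke \cite{DP} recently introduced over-relaxation on Hadamard manifolds, together with inertia, for strongly quasiconvex equilibrium problems.

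The analysis in \cite{DP} bounds the squared distance from an extrapolated point to a solution by its Euclidean expression \cite[Lemma 2.2]{DP}. That inequality holds only on flat manifolds (Remark \ref{rem:flat}). Its corrected form carries a factor which grows with the distance to the solution, as is familiar from Riemannian optimization \cite{MRP,ZS}. The classical argument then tolerates less and less extrapolation as the starting point moves away. This leaves a basic question: \emph{on which Hadamard manifolds is a fixed amount of inertia or over-relaxation safe for all monotone problems and all starting points?}

\subsection{The contributions of the present paper and related work}

We relate this question to the large-scale geometry of the manifold $X$. Throughout, $X$ is finite-dimensional, problems are monotone and solvable with everywhere defined resolvents, and $\beta_k\in[1,\bar\beta]$. Rescaling $A$ reduces any compact step size interval in $(0,\infty)$ to this form. We say that $X$ has \emph{bounded geometry} if its sectional curvatures lie in $[-1,0]$ and the covariant derivative of its curvature tensor is bounded. Put $\eps:=\max\{\alpha,|\rho-1|\}$.

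\begin{enumerate}
\item[(I)] There is $\eps_0=\eps_0(\bar\beta)>0$ such that, on every Hadamard manifold of bounded geometry, the method converges if $\eps\le\eps_0$ and
\[
\eps\big(d(x_{n-1},x_n)+d(x_n,x_{n+1})\big)\le1
\]
for a single index $n$. The residuals then decay like $k^{-1/(2+O(\eps^2))}$ (Theorem \ref{thm:short}).
\item[(II)] If $X$ is in addition $\delta$-hyperbolic, the method converges from all starting points whenever $\eps\le\min\{\eps_0,1/(50\delta)\}$ (Theorem \ref{thm:hyp}).
\item[(III)] Let $X$ be the universal cover of a closed nonpositively curved $3$-manifold and let $\bar\beta>1$. If $X$ is neither flat nor Gromov hyperbolic, then for every $(\alpha,\rho)\in[0,1)\times[1,2)$ other than $(0,1)$ the method cycles on some monotone equilibrium problem (Theorem \ref{thm:three}).
\end{enumerate}

No negative upper curvature bound and no symmetry is needed in (II), and $X$ may have open flat regions. After rescaling, (II) covers every nonpositively curved metric on a closed manifold with word hyperbolic fundamental group, in any dimension. The obstruction behind (III) also works in any dimension (Theorem \ref{thm:cycle}). For example, it occurs on the positive definite matrices, where the condition on the steps in (I) therefore cannot be dropped.

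The proof of (I) does not start from Fej\'er monotonicity. It compares consecutive proximal points, as in the classical proof that the residuals of the plain method decrease \cite{BL}. Every turn of the polygon $z_0z_1z_2\dots$ shrinks the steps, while the distance to a solution can grow only by a much smaller factor. The steps thus become so short that the squared distance is almost quadratic on their scale, and the energy argument of \cite{AA} finishes the proof. For (III), the extrapolated points leave a flat plane and the iteration returns to it displaced sideways. This displacement outweighs the contraction of the resolvent of a slow rotation.

Among related results, reflections in convex sets are nonexpansive in real hyperbolic space \cite{FN}, an exact property of constant curvature. Busemann functions were used as substitutes for affine functions in equilibrium problems in \cite{BCM}, and we use them in the same role. Building hard instances by interpolating finitely many data is a standard idea, whose difficulties on manifolds are discussed in \cite{CB}. Our interpolation lemma is in the spirit of the extension theorem of Debrunner and Flor \cite{DF}.

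We do not determine the best value of $\eps_0$, and we do not decide whether (III) holds for all closed manifolds of dimension at least four.

\subsection{Outline of the present paper}

Section \ref{sec:prelim} collects the geometric tools and Section \ref{sec:alg} defines the method. We prove (I) and (II) in Section \ref{sec:conv} and (III) in Section \ref{sec:div}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds}

Let $X$ be a Hadamard manifold with curvature tensor $\Rm$, and write $\log_x:=\exp_x^{-1}$. Segments $[x,y]$ are parametrized affinely on $[0,1]$, and rays by arclength. We use the following standard facts (see \cite{Bal,BH}).
\begin{enumerate}
\item[(H1)] The maps $\log_x$ and the projections onto closed convex sets are $1$-Lipschitz. The distance between two geodesics is a convex function of the parameter.
\item[(H2)] If the curvature is at least $-1$, then $I\le\Hess\frac12d^2(\cdot,p)\le(1+d(\cdot,p))I$. Moreover, for a vector field $V$ along a curve $x$, the curve $\exp_xV$ has speed at most $\mathrm e^{|V|}(|x'|+|V'|)$.
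\end{enumerate}
Define the extrapolation map $E_s(x,y):=\exp_x(-s\log_xy)$.

\begin{lemma}\label{lem:line}
Let the curvature be at least $-1$, let $L$ be a geodesic line, and let $|s|\le\eps\le1$ and $\eps d(x,y)\le c$. Then
\[
\dist(E_s(x,y),L)\le(2+c)\mathrm e^c\big(\dist(x,L)+\eps\dist(y,L)\big).
\]
\end{lemma}
\begin{proof}
Let $x(t),y(t)$ be the segments from $x,y$ to their projections onto $L$. By (H1), $d(x(t),y(t))\le d(x,y)$. So $V:=-s\log_{x(t)}y(t)$ satisfies $|V|\le c$ and, by (H1) and (H2), $|V'|\le(1+c)|x'|+\eps|y'|$. The curve $\exp_{x(t)}V$ joins $E_s(x,y)$ to a point of $L$, and (H2) bounds its length.
\end{proof}

\begin{lemma}\label{lem:third}
If $X$ has bounded geometry, there is $C_X$ such that $\phi:=\frac12d^2(\cdot,p)$ satisfies $|\nabla\Hess\phi|\le C_X(1+d(\cdot,p))^2$ for all $p\in X$.
\end{lemma}
\begin{proof}
Let $x(s)$ be a unit speed curve, $u(s)$ a parallel unit field along it, and $r:=d(x(0),p)$. Consider the segments $[p,x(s)]$, with parameter $t$, velocity $T$ and variation field $S$. Let $Y$ be the Jacobi field along $[p,x(0)]$ with boundary values $0$ and $u(0)$, extended by $\nabla_SY=0$. By the index lemma,
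\[
I(s):=\int_0^1|\nabla_TY|^2-\ip{\Rm(Y,T)T}{Y}\,dt\ \ge\ \Hess\phi(u(s),u(s)),
\]
with equality at $s=0$. Both sides therefore have the same derivative at $0$, namely
\[
\int_0^12\ip{\Rm(S,T)Y}{\nabla_TY}-\ip{(\nabla_S\Rm)(Y,T)T}{Y}-2\ip{\Rm(Y,\nabla_TS)T}{Y}\,dt.
\]
Here $|T|=r$, and $|S|,|Y|\le1$ by convexity. By (H2) and the sign of the curvature, $\int|\nabla_TY|^2$ and $\int|\nabla_TS|^2$ are at most $1+r$. The claim follows.
\end{proof}

For $\delta>0$, the manifold $X$ is \emph{$\delta$-hyperbolic} if each side of each geodesic triangle lies within $\delta$ of the union of the other two. It is \emph{Gromov hyperbolic} if this holds for some $\delta$.

\subsection{Flat planes and Busemann functions}

The Busemann function $\lim_t(d(\cdot,\sigma(t))-t)$ of a ray $\sigma$ is convex and $C^2$, with unit gradient. Its Hessian at a point where the gradient is $v$ is a form $U(v)$ which depends continuously on $v$, annihilates $v$ and solves the Riccati equation $U'+U^2+\Rm(\cdot,v)v=0$. If the curvature is at least $-1$, then $U\le I$. See \cite{Esch,HI}.

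A \emph{flat plane} is a totally geodesic Euclidean plane $F\subseteq X$. We identify it with $\C$, equipped with the real inner product. It is \emph{periodic} if the translations in some lattice $\mathcal L\subseteq\C$ extend to isometries of $X$. For $e\in S^1$, let $b_e$ be the Busemann function of $t\mapsto te$, and let $e\infty$ be the endpoint of this ray. Then $b_e=-\ip e\cdot$ on $F$. Since $-s\nabla b_e(x)=\lim_tt^{-1}\log_x(tse)$, (H1) gives
\begin{equation}\label{eq:bus}
|s\nabla b_e-s'\nabla b_{e'}|\le|se-s'e'|\quad\text{on $X$, for all }s,s'\ge0.
\end{equation}

\section{Relaxed-inertial proximal point algorithms on Hadamard manifolds}\label{sec:alg}

A set-valued vector field $A$ on $X$ is \emph{monotone} if
\[
\ip v{\log_xx'}+\ip{v'}{\log_{x'}x}\le0\quad\text{for all }v\in A(x),\ v'\in A(x').
\]
We call it \emph{admissible} if it is monotone, has a zero, and for all $y\in X$ and $\beta>0$ there is a point $z$ with $\log_zy\in\beta A(z)$. This point is unique \cite{LLM} and is denoted by $J_\beta y$.

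Let $K\subseteq X$ be closed and convex. A bifunction $f:K\times K\to\R$ is \emph{monotone} if $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It defines the monotone field
\[
A_f(x):=\{v\in T_xX: f(x,y)\ge\ip v{\log_xy}\text{ for all }y\in K\}\qquad(x\in K),
\]
which is empty outside $K$. The zeros of $A_f$ are the equilibria of $f$, that is, the points $x\in K$ with $f(x,\cdot)\ge0$.

Given an admissible $A$, parameters $\alpha\in[0,1)$, $\rho\in(0,2)$, $\beta_k\in[1,\bar\beta]$ and points $x_{-1},x_0\in X$, we study
\[
\begin{cases}
y_k:=E_\alpha(x_k,x_{k-1}),\\
z_k:=J_{\beta_k}y_k,\\
x_{k+1}:=E_{\rho-1}(z_k,y_k).
\end{cases}\tag{RIPPA}\label{RIPPA}
\]
Multiplying the metric by a constant changes neither admissibility nor the iteration.

\begin{remark}\label{rem:flat}
The first and third steps of \eqref{RIPPA} are those of \cite{DP}. The inequality used there is
\[
d^2(E_t(x,y),w)\le(1+t)d^2(x,w)-td^2(y,w)+t(1+t)d^2(x,y)\qquad(t\in[0,1]).
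\]
For $t=1$ this is the reverse of the CN inequality for the midpoint $x$ of $y$ and $E_1(x,y)$. It thus forces $\Hess\frac12d^2(\cdot,w)=I$ for all $w$, so that $X$ is flat. The proximal step in \cite{DP} is taken for the function $f(y_k,\cdot)$, whereas we use the resolvent. The two agree for convex minimization. Our examples are not claimed to refute the main theorems of \cite{DP}, whose hypotheses are different.
\end{remark}

\section{Convergence theorems}\label{sec:conv}

\subsection{Key assumptions}

In this subsection and the next, the curvature is at least $-1$, the field $A$ is admissible with a zero $p$, and $\eps=\max\{\alpha,|\rho-1|\}\le\eps_0$. Constants $C$ depend only on $\bar\beta$. The number $\eps_0\le1/(48\bar\beta)$ is decreased finitely often in terms of these constants. We assume that
\[
m_0:=2\big(d(x_{-1},x_0)+d(x_0,x_1)\big)>0\quad\text{and}\quad\eps m_0\le2.
\]

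Let $v_k:=\beta_k^{-1}\log_{z_k}y_k\in A(z_k)$ and $a_k:=d(y_k,z_k)$. For $k\ge1$, let $d_k:=d(z_{k-1},z_k)$, and let $L_k$ be the geodesic line oriented from $z_{k-1}$ to $z_k$, with $L_k:=L_{k-1}$ if $d_k=0$. Let $L_0$ be a line oriented from $y_0$ to $z_0$. Denote the unit directions of $L_k$ and $L_{k+1}$ at $z_k$ by $e_k$ and $e_k'$, and write
\[
\psi_k:=|e_k-e_k'|,\qquad -v_k=\ell_ke_k+n_k\quad\text{with }n_k\perp e_k.
\]
We measure the size of the $k$th step by
\[
m_k:=\max\{\ell_k,m_{k-1}/2\}\qquad(k\ge1),
\]
and call $k$ \emph{halving} if $m_k=m_{k-1}/2$. Note that also $0\le\ell_0\le a_0=d(y_0,x_1)/\rho\le m_0$. Finally, put
\[
\nu_k:=m_k^{-1}\max\{\dist(x_k,L_k),\dist(y_k,L_k)\}.
\]
Then $\nu_0\le\eps$, and $|n_k|\le\nu_km_k$ by (H1).

\subsection{Basic lemmas}

\begin{lemma}\label{lem:length}
We have $g_k:=\max\{d(x_{k+1},z_k),d(y_{k+1},z_k)\}\le4\bar\beta\eps m_k$ and $\ell_k\ge-m_k/4$. The points $x_{k-1},x_k,x_{k+1},y_k$, and $z_{k-1}$ if $k\ge1$, lie within $Cm_k$ of $z_k$. If $k\ge1$ is not halving, then $d_k\ge m_k/2$.
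\end{lemma}
\begin{proof}
We have $d(x_{k+1},z_k)\le\eps a_k$ and $g_k\le\eps a_k+\eps d(x_k,x_{k+1})$. In particular $g_0\le2\eps m_0$. For $k\ge1$, the triangle inequality and (H1) give
\[
\ell_k\le a_k\le d_k+g_{k-1},\qquad\beta_k\ell_k\ge d_k-g_{k-1},\qquad d(x_k,x_{k+1})\le\eps a_k+d_k+g_{k-1}.
\]
Hence $d_k\le\bar\beta m_k+g_{k-1}$ and $g_k\le3\eps(\bar\beta m_k+2g_{k-1})$. Inductively, $g_{k-1}\le8\bar\beta\eps m_k\le m_k/6$, which yields the bound on $g_k$. The other claims follow from the same inequalities and $m_{k-1}\le2m_k$.
\end{proof}

The next lemma shows that turning shrinks the steps. For $j\le k$, let $\Psi_{jk}:=\sum_{i=j}^{k-1}\psi_i^2$, and let $H_{jk}$ be the number of halving indices in $(j,k]$.

\begin{lemma}\label{lem:turn}
For all $j\le k$ we have $\nu_k\le1/8$ and
\[
\sum_{i=j}^k\nu_i^2\le C\eps^2(1+\Psi_{jk}),\qquad m_k\le2m_j\exp\Big(-\frac{\Psi_{jk}}{10}-\frac{H_{jk}}6\Big).
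\]
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being clear. For $i<k$, the induction hypothesis gives $\eps m_i\le2\eps m_0\le4$. By Lemma \ref{lem:length}, we may apply Lemma \ref{lem:line} with $L=L_i$ and $c=C$, first to $x_{i+1}=E_{\rho-1}(z_i,y_i)$ and then to $y_{i+1}=E_\alpha(x_{i+1},x_i)$. So both points lie within $C\eps\nu_im_i$ of $L_i$. Their projections onto $L_i$ lie within $g_i\le C$ of $z_i$, and hence within $Cg_i\psi_i$ of $L_{i+1}$ by (H2). Since $m_i\le2m_{i+1}$, we obtain
\[
\nu_{i+1}\le C\eps(\nu_i+\psi_i)\qquad(i<k).
\]
As $\nu_0\le\eps$ and $\psi_i\le2$, this gives $\nu_i\le C\eps\le1/8$ for $i\le k$. Squaring, summing and absorbing the terms $\nu_i^2$ on the right gives the first estimate.

Let $i<k$. If $i+1$ is halving, then $m_{i+1}\le m_i\exp(-\psi_i^2/8-1/6)$, because $\frac12\le\mathrm e^{-2/3}$. Otherwise $d_{i+1}>0$, and monotonicity between $z_i$ and $z_{i+1}$ gives
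\[
m_i/2<m_{i+1}=\ell_{i+1}\le\ip{-v_i}{e_i'}\le\ell_i(1-\psi_i^2/2)+\nu_im_i\psi_i.
\]
If $\psi_i^2>2$, the right side would be at most $m_i/4+m_i/4$. So $\psi_i^2\le2$, and
\[
m_{i+1}\le m_i(1-\psi_i^2/2+\nu_i\psi_i)\le m_i\exp(\nu_i^2-\psi_i^2/4).
\]
Multiplying these bounds and inserting the first estimate gives the second, for $\eps_0$ small.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $r_k:=d(z_k,p)$ and $D:=d(x_0,p)+m_0$. Then $m_k\le CDk^{-1/(2+C\eps^2)}$ for $k\ge1$, and $m_k(1+r_k)^2\to0$.
\end{lemma}
\begin{proof}
Put $\Pi_k:=\exp(4\sum_{i=1}^k\nu_i^2)$ and $\tilde r_k:=r_k/\sqrt{\Pi_k}$. By Lemma \ref{lem:turn}, $\Psi_{0k}\le10\ln(2m_0/m_k)$. Hence $\Pi_k\le C(D/m_k)^\chi$, where $\chi=C\eps^2\le\frac12$.

Suppose that $k\ge1$ is not halving, so that $\ell_k=m_k$. From $\ip{v_k}{\log_{z_k}p}\le0$ we get $\ip{e_k}{\log_{z_k}p}\ge-\nu_kr_k$. By (H1),
\[
r_{k-1}^2\ge r_k^2+d_k^2-2\nu_kd_kr_k\ge(1-2\nu_k^2)r_k^2+d_k^2/2,
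\]
and therefore $\tilde r_k^2+m_k^2/(8\Pi_k)\le\tilde r_{k-1}^2$.

If $k$ is halving, then $\tilde r_k\le\tilde r_{k-1}+Cm_k$. The sum of $m_k$ over all halving $k$ is at most $Cm_0$ by Lemma \ref{lem:turn}. Thus $\tilde r_k\le CD$ for all $k$, and the total increase of $\tilde r_k^2$ at halving indices is at most $CD^2$. Summing, and using $m_k\le2m_j$ for $j\le k$, we find
\[
km_k^2\le4\sum_{j=1}^km_j^2\le CD^2\Pi_k\le CD^2(D/m_k)^\chi.
\]
This is the rate. Finally, $m_kr_k^2\le CD^{2+\chi}m_k^{1-\chi}\to0$.
\end{proof}

\subsection{Convergence after two short steps}

\begin{theorem}\label{thm:short}
For every $\bar\beta\ge1$ there are $\eps_0,C>0$ with the following property. Let $X$ have bounded geometry, let $A$ be admissible with a zero $p$, and let $\eps=\max\{\alpha,|\rho-1|\}\le\eps_0$. Suppose that the sequences of \eqref{RIPPA} satisfy
\begin{equation}\label{eq:short}
\eps\big(d(x_{n-1},x_n)+d(x_n,x_{n+1})\big)\le1
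\end{equation}
for some $n\ge0$. Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge to one and the same zero of $A$. Moreover, for all $k\ge1$,
\[
d(y_{n+k},z_{n+k})\le C\big(d(x_n,p)+d(x_{n-1},x_n)+d(x_n,x_{n+1})\big)\,k^{-1/(2+C\eps^2)}.
\]
\end{theorem}
\begin{proof}
We may take $n=0$. If $m_0=0$, then $x_0$ is a zero and the sequences are constant. Otherwise the rate follows from Lemmas \ref{lem:length} and \ref{lem:rate}.

Let $\phi:=\frac12d^2(\cdot,p)$. For the segment $\gamma=[x,x']$, put $Q(x,x'):=\int_0^1(\phi\circ\gamma)''\ge d^2(x,x')$. Let $B_k$ be the ball of radius $Cm_k$ around $z_k$ from Lemma \ref{lem:length}. By Lemmas \ref{lem:third} and \ref{lem:rate},
\begin{equation}\label{eq:quad}
(\phi\circ\gamma)''=(1+o(1))Q(x,x')
\end{equation}
uniformly along all segments in $B_k$, as $k\to\infty$.

Let $x,x',x''\in B_k$ have diameter $h$. By (H2), the parallel transport of $\log_xx''$ to $x'$ is $\log_{x'}x''-\log_{x'}x+O(h^2)$. So the same two lemmas show that $Q(x,x'')$, $Q(x,x')$ and $Q(x',x'')$ agree up to $o(h^2)$ with the values of the quadratic form $\Hess\phi(x')$ at $\log_{x'}x''-\log_{x'}x$, $\log_{x'}x$ and $\log_{x'}x''$. For large $k$ it follows that
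\begin{equation}\label{eq:tri}
Q(x,x'')\le3Q(x,x')+3Q(x',x'').
\end{equation}

Write $\phi_k:=\phi(x_k)$, $Q_k:=Q(x_{k-1},x_k)$ and $P_k:=Q(y_k,z_k)$. By monotonicity, the derivative of $\phi$ at $z_k$ towards $y_k$ is nonnegative. Taylor's formula, \eqref{eq:quad} and \eqref{eq:tri} now give, for large $k$,
\[
\phi(y_k)\le\phi_k+\alpha(\phi_k-\phi_{k-1})+\alpha Q_k,\quad\phi_{k+1}\le\phi(y_k)-P_k/3,\quad Q_{k+1}\le6\alpha^2Q_k+6P_k.
\]
As $\alpha\le1/48$, the energy $\mu_k:=\phi_k-\alpha\phi_{k-1}+Q_k/18$ eventually satisfies $\mu_{k+1}\le\mu_k-Q_k/36$. In particular $\phi_k-\alpha\phi_{k-1}$ is bounded above, so $\phi_k$ is bounded. Then $\mu_k$ converges and $Q_k\to0$. Hence $\phi_k-\alpha\phi_{k-1}$ converges, and so does $\phi_k$.

We have shown that $d(x_k,p)$ converges for every zero $p$. Let $q$ be a cluster point of $\{x_k\}$, and hence of $\{z_k\}$. Monotonicity between $z_k$ and $J_1q$, together with $|v_k|\to0$, gives $d^2(q,J_1q)\le0$ in the limit. So $q$ is a zero, and $d(x_k,q)\to0$. Since $m_k\to0$, the other two sequences have the same limit.
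\end{proof}

\begin{remark}
Condition \eqref{eq:short} can be checked during the computation. It can always be enforced by running the plain method until its residual is at most $1/(2\eps)$, and then starting \eqref{RIPPA} with $x_{-1}=x_0$ and the same step size $\beta_0$. On a flat manifold, \eqref{eq:short} can be achieved by rescaling the metric, so it is not needed there.
\end{remark}

\subsection{Convergence under Gromov hyperbolicity}

\begin{theorem}\label{thm:hyp}
Let $X$ be a $\delta$-hyperbolic Hadamard manifold of bounded geometry, and let
\[
\eps=\max\{\alpha,|\rho-1|\}\le\min\{\eps_0(\bar\beta),1/(50\del	a)\}.
\]
Then, for every admissible $A$, all $\beta_k\in[1,\bar\beta]$ and all starting points, \eqref{RIPPA} converges to a zero of $A$.
\end{theorem}
\begin{proof}
Let $p$ be a zero and $a_k:=d(y_k,z_k)$. We first show that
\[
d(y_k,p)\ge a_k+d(z_k,p)-6\delta.
\]
This is trivial if $a_k<2\delta$. Otherwise consider the point of $[z_k,y_k]$ at distance $2\delta$ from $z_k$. By $\ip{\log_{z_k}y_k}{\log_{z_k}p}\le0$ and (H1), its distance from $[z_k,p]$ is $2\delta$. It therefore lies within $\delta$ of $[y_k,p]$. So $\dist(z_k,[y_k,p])\le3\delta$, which gives the claim.

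Put $s_k:=d(x_{k-1},x_k)$. Then $s_{k+1}\le\eps s_k+(1+\eps)a_k$, and hence
\[
d(x_{k+1},p)-d(x_k,p)\le\eps s_k-(1-\eps)a_k+6\delta\le s_k/4-s_{k+1}/2+6\delta.
\]
Summing gives $\limsup_n\frac1n\sum_{k=1}^ns_k\le24\delta$. Thus $s_n+s_{n+1}\le50\delta$ for some $n$, and Theorem \ref{thm:short} applies.
\end{proof}

\section{Non-convergence theorems}\label{sec:div}

\subsection{Key assumptions}

We consider a periodic flat plane $F=\C$ in $X$, with lattice $\mathcal L$, and a point $y\in X$ such that:
\begin{enumerate}
\item[(F1)] For almost all $e\in S^1$, the ray $\sigma_e$ from $y$ to $e\infty$ satisfies $\dist(\sigma_e(t),F)\to0$.
\item[(F2)] The function $W(e):=b_e(y)+b_{-e}(y)$ is not constant on $S^1$.
\end{enumerate}
A direction is \emph{irrational} if it is not parallel to a nonzero vector of $\mathcal L$.

\subsection{Basic lemmas}

\begin{lemma}\label{lem:interp}
Let $z_1,\dots,z_n\in X$, and let $f_1,\dots,f_n:X\to\R$ be convex and Lipschitz, with $f_j(z_j)=0$ and $f_j(z_k)+f_k(z_j)\le0$ for all $j,k$. Then there is a monotone bifunction $f$ on $X$, upper semicontinuous in the first argument and convex and Lipschitz in the second, such that
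\[
\partial f_j(z_j)\subseteq A_f(z_j)\quad\text{for all }j,
\]
and all resolvents of $A_f$ are everywhere defined.
\end{lemma}
\begin{proof}
Let $\mathbf f:=(f_1,\dots,f_n)$ and $M_{jk}:=(f_j(z_k)-f_k(z_j))/2$. The matrix $M$ is skew-symmetric, and $M_{jk}\ge f_j(z_k)$. With $\Delta$ the unit simplex in $\R^n$, define
\begin{gather*}
S(x):=\{\lambda\in\Delta:\ip{\lambda'-\lambda}{\mathbf f(x)-M\lambda}\le0\text{ for all }\lambda'\in\Delta\},\\
f(x,x'):=\max_{\lambda\in S(x)}\ip\lambda{\mathbf f(x')-\mathbf f(x)}.
\end{gather*}
Continuous variational inequalities on $\Delta$ are solvable by Brouwer's theorem, so $S(x)\ne\emptyset$. The graph of $S$ is closed, which gives the semicontinuity. For $\lambda\in S(x)$ and $\lambda'\in S(x')$, adding the defining inequalities yields $\ip{\lambda-\lambda'}{\mathbf f(x')-\mathbf f(x)}\le0$. So $f$ is monotone. The $j$th vertex of $\Delta$ belongs to $S(z_j)$. Hence $f(z_j,\cdot)\ge f_j$, which gives the inclusion.

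Given $x$ and $\beta$, the minimizer $z(\lambda)$ of $\beta\ip\lambda{\mathbf f}+\frac12d^2(\cdot,x)$ depends continuously on $\lambda$. So there is $\lambda\in\Delta$ with $\lambda\in S(z(\lambda))$, and then $\log_{z(\lambda)}x\in\beta A_f(z(\lambda))$.
\end{proof}

The next lemma says that a path which comes to $y$ from $-e\infty$ and continues to $e\infty$ is shifted sideways.

\begin{lemma}\label{lem:side}
Assume {\rm(F1)} and {\rm(F2)}. There is $w_0>0$ such that, for every $\eta>0$, there are $T>0$ and a finite union of arcs $G\subseteq S^1$ of length at least $w_0$ with the following property. For each $e\in G$ there are $u^\pm(e)\in\C$ with $|u^\pm(e)|\le d(y,0)$ such that
\begin{enumerate}
\item[(i)] $d(\sigma_{\pm e}(T),u^\pm(e)\pm Te)<\eta$;
\item[(ii)] $w(e):=\ip{-ie}{u^+(e)-u^-(e)}>w_0$;
\item[(iii)] every segment in $\C$ of length $T$ and direction $e$ passes within $\eta$ of $\mathcal L$.
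\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ and $-e$ be as in (F1), and write the projection of $\sigma_e(t)$ onto $F$ as $u_t+te$. The distance between asymptotic rays is nonincreasing. So $|u_t|\le d(y,0)$, and $|u_{t'}-u_t|\le\dist(\sigma_e(t),F)$ for $t'\ge t$. Thus $u_t$ has a limit $u^+$, and $\tau(t):=d(\sigma_e(t),u^++te)\to0$. Define $u^-$ in the same way from $\sigma_{-e}$.

For $e'\in S^1$, the function $b_{e'}-b_e$ is nondecreasing along $\sigma_e$, and it is $|e'-e|$-Lipschitz by \eqref{eq:bus}. Hence, for every $t$,
\[
b_{e'}(y)-b_e(y)\le-\ip{e'-e}{u^+}+t|e'-e|^2/2+\tau(t)|e'-e|.
\]
The function $e\mapsto b_e(y)$ is Lipschitz by \eqref{eq:bus}. By the last inequality, its angular derivative equals $-\ip{ie}{u^+}$ almost everywhere. Therefore $W'=\ip{-ie}{u^+-u^-}$ almost everywhere.

By (F2), there are $w_0>0$ and a compact set of irrational directions, of measure at least $w_0$, on which this expression exceeds $w_0$. For each direction in this set, (i)--(iii) hold for some $T$, even with $\eta/2$. They persist, with the same $T$ and $u^\pm$, on an arc around that direction, and they are preserved when $T$ increases. Take a finite subcover.
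\end{proof}

\subsection{Cycles near a flat plane}

\begin{theorem}\label{thm:cycle}
Let $X$ be a Hadamard manifold with curvature bounded below, containing a periodic flat plane and a point which satisfy {\rm(F1)} and {\rm(F2)}. Let $\bar\beta>1$ and $(\alpha,\rho)\in[0,1)\times[1,2)$ with $(\alpha,\rho)\ne(0,1)$. Then there is a monotone bifunction $f$ on $X$, with the regularity stated in Lemma \ref{lem:interp}, such that $A_f$ is admissible and \eqref{RIPPA} has a nonconstant periodic orbit for suitable periodic $\beta_k\in[1,\bar\beta]$.
\end{theorem}
\begin{proof}
Normalize the curvature to be at least $-1$. We first fix a small $\eta>0$ and apply Lemma \ref{lem:side}, and then choose a large period $N$. The constants $c,C>0$ and those in $O(\cdot)$ are independent of $\eta$, $N$ and all indices. Those in $O_\eta(\cdot)$ may depend on $\eta$. Put
\[
\omega:=\frac{2\pi}N,\qquad\zeta:=\cos\omega+i\sin\omega,\qquad\kappa:=\frac{w_0^2}{7(1+\rho)},\qquad R:=\frac\kappa{\omega^2}.
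\]
All sequences below are $N$-periodic.

\textbf{Step 1:} \emph{A planar orbit with outward jumps.} Let $w_k:=w(i\zeta^k)$ if $i\zeta^k\in G$, and $w_k:=0$ otherwise. Then $0\le w_k\le C$, and the mean $\bar w$ is at least $w_0^2/7$. The sequence $\Delta_k:=\sum_{j\ge0}\alpha^j(w_{k-j}-\bar w)$ is $O(1)$ and has mean zero. So $R_0:=R$ and $R_{k+1}:=R_k+\Delta_k$ define a periodic sequence with $R_k=R(1+O(\omega))$. Set
\begin{gather*}
q:=\frac\zeta{1+\alpha-\alpha\zeta^{-1}+\bar w/R},\qquad\Lambda:=\frac{1-q}{\rho-(1-q)},\qquad\mathsf x_k:=R_k\zeta^k,\\
\mathsf y_k^-:=(1+\alpha)\mathsf x_k-\alpha\mathsf x_{k-1},\qquad\mathsf y_k^+:=\mathsf x_{k+1}/q,\qquad\mathsf z_k:=\mathsf y_k^++(\mathsf x_{k+1}-\mathsf y_k^+)/\rho.
\end{gather*}
Then $\mathsf y_k^+-\mathsf z_k=\Lambda\mathsf z_k$, and
\begin{equation}\label{eq:jump}
\zeta^{-k}(\mathsf y_k^+-\mathsf y_k^-)=(1+\alpha)\Delta_k-\alpha\zeta^{-1}(\Delta_k+\Delta_{k-1})+\bar wR_{k+1}/R=w_k+O(\omega).
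\end{equation}
Expanding in $\omega$ gives
\[
\rho\Lambda=-i(1-\alpha)\omega+\Big(\frac{\bar w}\kappa+\frac{1-\alpha+2\alpha^2}2-\frac{(1-\alpha)^2}\rho\Big)\omega^2+O(\omega^3).
\]
By the choice of $\kappa$,
\begin{equation}\label{eq:Lambda}
\operatorname{Re}\Lambda\ge\omega^2.
\end{equation}
So, apart from the jumps from $\mathsf y_k^-$ to $\mathsf y_k^+$, this is an orbit of the method for the strongly monotone operator $z\mapsto\Lambda z$.

\textbf{Step 2:} \emph{Replacing the jumps by detours.} If $i\zeta^k\notin G$, let $y_k=y_k^\pm:=\mathsf y_k^-$. Otherwise, by Lemma \ref{lem:side}(iii), there is $l\in\mathcal L$ such that $u^-(i\zeta^k)+l$ lies within $\eta$ of $\mathsf y_k^-+[0,T]i\zeta^k$. In that case put $y_k^\pm:=u^\pm(i\zeta^k)+l$, and let $y_k\in X$ be the image of $y$ under an isometry extending the translation by $l$. Define periodic sequences in $\C$ by
\[
(1+\alpha)\hat x_k=\alpha\hat x_{k-1}+y_k^-,\quad\hat z_k:=y_k^++(\hat x_{k+1}-y_k^+)/\rho,\quad V_k:=\Lambda\hat z_k,\quad e_k:=-V_k/|V_k|.
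\]

Call $s\in\C$ \emph{$k$-small} if $s=O_\eta(1)$ and $\ip s{\zeta^k}=O(\eta)$. By construction and \eqref{eq:jump}, both numbers $y_k^\pm-\mathsf y_k^\pm$ are $k$-small. The number $\hat x_k-\mathsf x_k$ is an average of the $y_{k-j}^--\mathsf y_{k-j}^-$, $j\ge0$, with geometrically decaying weights. As $|\zeta^{k-j}-\zeta^k|\le j\omega$, it is $k$-small, and then so is $\hat z_k-\mathsf z_k$. It follows that $|V_k|\asymp1/\omega$, $e_k=i\zeta^k+O(\omega)$ and
\begin{equation}\label{eq:dir}
|\hat z_k-y_k^+|=|V_k|+O_\eta(1),\qquad\frac{\hat z_k-y_k^+}{|\hat z_k-y_k^+|}=e_k+O(\eta\omega).
\end{equation}
Moreover, $\mathsf z_k=c_0R_{k+1}\zeta^k$ with $c_0=1+O(\omega)$ independent of $k$. For indices $j,k$ at cyclic distance $m\ge1$, we have $R_{j+1}-R_{k+1}=O(m)$ and $R(1-\cos m\omega)=O(m^2)$. Therefore
\begin{equation}\label{eq:sep}
cm/\omega\le|\hat z_j-\hat z_k|\le Cm/\omega,\qquad\dist(\hat z_j,\hat z_k+\R e_k)\le Cm^2.
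\end{equation}

We now define the orbit in $X$. Let $x_k$ be the point of $[x_{k-1},y_k]$ with parameter $1/(1+\alpha)$. By (H1), this recursion contracts by the factor $\alpha/(1+\alpha)$, so it has a unique periodic solution. Let $z_k$ be the point of $[y_k,x_{k+1}]$ with parameter $1/\rho$. The first and third equations of \eqref{RIPPA} then hold.

To compare the orbits, let $\hat p,\hat p'\in\C$ satisfy $\hat p'-\hat p=Li\zeta^k+O_\eta(1)$ with $L\asymp1/\omega$. Suppose that either $d(p,\hat p)=O(\eta)$, or $(p,\hat p)=(y_j,y_j^+)$ with $|j-k|\le1$. Suppose the same of $(p',\hat p')$, with $y_j^-$ in place of $y_j^+$. We claim:
\begin{quote}
$(*)$ The segments $[p,p']$ and $[\hat p,\hat p']$ are $O(\eta)$-close, except on a parameter interval of length $T/L$ at each end of the second kind.
\end{quote}
Indeed, suppose that $p=y_j$. The point $p'$ is within $O_\eta(1)$ of the point at distance $L$ on the ray from $y_j$ to $i\zeta^j\infty$. By convexity and Lemma \ref{lem:side}(i), both segments are within $\eta+O_\eta(\omega)$ of $y_j^++Ti\zeta^j$ at the parameter $T/L$. The other end is treated in the same way, and convexity proves $(*)$.

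If $\alpha>0$, then $(*)$ for $[\hat x_{k-1},y_k]$ gives
\[
d(x_k,\hat x_k)\le\tfrac\alpha{1+\alpha}d(x_{k-1},\hat x_{k-1})+O(\eta).
\]
By periodicity, $d(x_k,\hat x_k)=O(\eta)$. If $\alpha=0$, then $(x_k,\hat x_k)=(y_k,y_k^-)$ and $\rho>1$. In both cases $(*)$ applies to $[y_k,x_{k+1}]$, and it yields $d(z_k,\hat z_k)=O(\eta)$.

\textbf{Step 3:} \emph{An angle estimate.} Fix $k$. Let $u_1$ be the unit direction of $[y_k,z_k]$ at $z_k$, and let $u_2$ be the initial direction of the ray $\sigma$ from $z_k$ to $e_k\infty$. We show that
\begin{equation}\label{eq:angle}
\angle(u_1,u_2)\le\theta:=C_1\sqrt\eta\,\omega
\end{equation}
for a suitable constant $C_1$.

Say that a unit vector $u\in T_{z_k}X$ \emph{follows} $e\in S^1$ if $d(\exp_{z_k}tu,\hat z_k+te)=O(\eta)$ at $t=c/\omega$, for a fixed small $c$. If $u,u'$ follow $e,e'$, then (H1) and the convexity of $b_n$ give
\begin{equation}\label{eq:follow}
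|u-u'|\le|e-e'|+O(\eta\omega),\qquad\ip{\nabla b_n(z_k)}u\le-\ip ne+O(\eta\omega)\quad(n\in S^1).
\end{equation}
The vector $u_2$ follows $e_k$. By $(*)$ and \eqref{eq:dir}, $-u_1$ follows $-e_k$. By $(*)$, there are also $u_0$ and $e'=e_k+O(\omega)$ such that $\pm u_0$ follow $\pm e'$. Namely, take the direction at $z_k$ of $[y_k,x_{k+1}]$ if $\rho>1$, and that of $[x_k,y_{k+1}]$ if $\rho=1$.

Write $e_k-e'=sn$ with $n\in S^1$ and $0\le s\le C\omega$, and put $N_\pm:=\nabla b_{\pm n}(z_k)$. By \eqref{eq:follow}, the vectors $p_+:=u_2-u_0$ and $p_-:=u_0-u_1$ satisfy
\[
|p_\pm|\le s+O(\eta\omega),\qquad\ip{N_\pm}{p_\pm}\le-s+O(\eta\omega).
\]
Hence $|p_\pm+sN_\pm|^2=O(\eta\omega^2)$. The gradient of $b_n+b_{-n}$ vanishes on $F$ and is $2$-Lipschitz, so $N_++N_-=O(\eta)$. As $u_2-u_1=p_++p_-$, we obtain \eqref{eq:angle}.

\textbf{Step 4:} \emph{Convex functions with the required subgradients.} With $\sigma$ as in Step 3, define
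\[
h_k(x):=\inf_{t\ge0}\big(d(x,\sigma(t))-t\cos\theta\big),\qquad f_k:=|V_k|h_k,\qquad B_k:=|V_k|b_{e_k}.
\]
The function $h_k$ is convex and $1$-Lipschitz, and $h_k(z_k)=0$. For $s\ge0$, (H1) and \eqref{eq:angle} give
\[
d(\exp_{z_k}(-su_1),\sigma(t))\ge|su_1+tu_2|\ge s+t\cos\theta.
\]
So $h_k$ grows at unit rate in the direction $-u_1$. Its subgradients have norm at most one, whence $-u_1\in\partial h_k(z_k)$. With \eqref{eq:dir}, this means that
\begin{equation}\label{eq:sub}
\log_{z_k}y_k\in\beta_k\partial f_k(z_k),\qquad\beta_k:=d(y_k,z_k)/|V_k|=1+O_\eta(\omega).
\end{equation}

We also need an upper bound for $f_k$. Let $d(x,\hat x)=O(\eta)$, where $\hat x\in\C$ satisfies $|\hat x-\hat z_k|\le Cm/\omega$ and $\dist(\hat x,\hat z_k+\R e_k)\le Cm^2$ for some $m\ge1$. We claim that
\begin{equation}\label{eq:upper}
f_k(x)\le B_k(x)-B_k(z_k)+C\sqrt\eta\,m^2.
\end{equation}
Put $t_0:=m^2/\theta$. For small $\eta$, we have $t_0\ge4|\hat x-\hat z_k|$. Let $t\ge t_0$. The segments from $\sigma(t)$ to $z_k$ and to $x$ are $O(\eta)$-close to the planar segments from $\hat z_k+te_k$ to $\hat z_k$ and to $\hat x$. Their points at distance $t/2$ from $\sigma(t)$ are therefore at most $Cm^2$ apart. By (H1), their angle $\varphi_t$ at $\sigma(t)$ is at most $Cm^2/t$.

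The function $t\mapsto d(x,\sigma(t))-t$ has derivative $\cos\varphi_t-1\ge-Cm^4/t^2$ and limit $b_{e_k}(x)-b_{e_k}(z_k)$. Taking $t=t_0$ in the definition of $h_k$, we get
\[
h_k(x)-b_{e_k}(x)+b_{e_k}(z_k)\le Cm^4/t_0+t_0\theta^2/2\le Cm^2\theta,
\]
which proves \eqref{eq:upper}.

\textbf{Step 5:} \emph{Monotonicity.} Let $j,k$ have cyclic distance $m\ge1$. On $F$ we have $B_k=\ip{V_k}\cdot$. By \eqref{eq:bus} and \eqref{eq:sep}, $B_k-B_j$ is Lipschitz with constant $|V_k-V_j|\le Cm$. So \eqref{eq:upper}, \eqref{eq:sep} and \eqref{eq:Lambda} give
\begin{align*}
f_k(z_j)+f_j(z_k)&\le(B_k-B_j)(z_j)-(B_k-B_j)(z_k)+C\sqrt\eta\,m^2\\
&\le-\operatorname{Re}\Lambda\,|\hat z_j-\hat z_k|^2+C\sqrt\eta\,m^2\le(-c+C\sqrt\eta)m^2.
\end{align*}
In the same way, \eqref{eq:upper} with $x=\hat x=0$ and $m=N$ gives
\[
f_k(0)\le-\operatorname{Re}\Lambda\,|\hat z_k|^2+C\sqrt\eta\,N^2\le(-c+C\sqrt\eta)N^2.
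\]
For small $\eta$, both bounds are negative. Multiplying all $f_k$ by $\min_j\beta_j$, we can arrange that $\beta_k\in[1,\bar\beta]$ in \eqref{eq:sub}.

Apply Lemma \ref{lem:interp} to the pairs $(z_k,f_k)$, together with the point $0\in F$ and the zero function. The resulting field $A_f$ has a zero at $0$, so it is admissible. By \eqref{eq:sub}, $z_k=J_{\beta_k}y_k$ for all $k$. By \eqref{eq:sep}, this periodic orbit is not constant.
\end{proof}

\subsection{The dichotomy in dimension three}

It remains to verify the key assumptions.

\begin{lemma}\label{lem:three}
Let $X$ be the universal cover of a closed nonpositively curved $3$-manifold. If $X$ is neither flat nor Gromov hyperbolic, it contains a periodic flat plane and a point which satisfy {\rm(F1)} and {\rm(F2)}.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the deck group. By Perelman's hyperbolization theorem (see \cite{AFW}), a closed aspherical $3$-manifold whose fundamental group contains no $\mathbb Z^2$ is finitely covered by a hyperbolic manifold. Since $X$ is not Gromov hyperbolic, $\Gamma$ therefore contains a $\mathbb Z^2$. By the flat torus theorem \cite[II.7.1]{BH}, this subgroup acts as a lattice of translations on a flat plane. Passing to index two if necessary, we may assume that it preserves the sides of this plane.

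By the sandwich lemma \cite[II.2.12]{BH}, the flat planes parallel to it fill a product $\R^2\times I$, where $I$ is a closed interval. This interval is compact, for otherwise $X$ would contain flat balls of every radius and would be flat by cocompactness. Let $F$ be the plane at an endpoint of $I$. Then $F$ is periodic, and one component $X^+$ of $X\setminus F$ contains no flat plane parallel to $F$. For $h>0$, let $\Sigma_h:=\{x\in X^+:\dist(x,F)=h\}$. This surface projects homeomorphically onto $F$.

\emph{Every $y\in X^+$ satisfies} (F1). A ray from $y$ to $e\infty$ stays in $X^+$. Its distance to $F$ is convex and bounded, so it decreases to some $h_e\ge0$. Suppose that $e$ is irrational and $h_e>0$. A limit of lattice translates of the ray is then a line in $\Sigma_{h_e}$ parallel to $\R e$. The lattice translates of this line are dense in $\Sigma_{h_e}$, as their projections are dense in $F$. So every point of $\Sigma_{h_e}$ lies on a line parallel to $\R e$. Each of these lines spans a flat strip with its projection, so the same holds for $\Sigma_h$ whenever $h\le h_e$.

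Suppose that this happens for two linearly independent irrational directions. For small $h$, the second fundamental form of $\Sigma_h$, which is semidefinite, then vanishes in two independent directions at every point. Thus $\Sigma_h$ is totally geodesic, and by the sandwich lemma it is a flat plane parallel to $F$. This is impossible. Hence $h_e=0$ for all but countably many $e$.

\emph{Some $y\in X^+$ satisfies} (F2). Suppose instead that $B:=(b_e+b_{-e})/2$ is independent of $e$ on $X^+$. Then $\nabla B\ne0$ on $X^+$. Indeed, a critical point would lie on a line parallel to $\R e$ for every $e$, contrary to (F1).

This excludes a splitting $X=Y\times\R$. In such a product, a flat plane transverse to the second factor would force $Y$ to be flat. So $F$ would contain the direction $e$ of that factor, and $B$ would vanish. By rank rigidity \cite{Bal85,BS}, an irreducible universal cover of a closed nonpositively curved manifold has rank one or is a symmetric space of higher rank. The second case does not occur in dimension three, so $X$ has rank one.

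We use the following consequence \cite[Chapter III.3]{Bal}. The pairs $(g^+,g^-)$ of attracting and repelling fixed points of the rank one elements $g\in\Gamma$ are dense in $\partial X\times\partial X$. Moreover, $g^n\to g^+$ uniformly on compact subsets of $(X\cup\partial X)\setminus\{g^-\}$.

At a point of $X^+$, put $v_\pm:=\nabla b_{\pm e}$. Then $H:=\Hess B=(U(v_+)+U(v_-))/2$. As $U(v_\pm)$ annihilates $v_\pm$,
\[
H(v_+-v_-,v_+-v_-)=H(v_++v_-,v_++v_-)=4H(\nabla B,\nabla B).
\]
The vector $v_+-v_-$ is nonzero and orthogonal to $\nabla B$, and its length does not depend on $e$. It is continuous and odd in $e$, so it meets every line through the origin of the plane $(\nabla B)^\perp$. Therefore $H$ is a multiple of the metric on $(\nabla B)^\perp$.

Choose a rank one element $g$ with $g^-$ in the open hemisphere of $\partial X$ on the side of $X^+$. Every $x\in X$ lies in $g^nX^+$ for large $n$, and $g^n(\pm e\infty)\to g^+$. Apply the last paragraph to $g^nF$ at $x$, and let $n\to\infty$. By the continuity of $U$, the form $U(v)$ is a multiple of the metric on $v^\perp$ when $-v$ points to $g^+$. By density, this holds for all unit vectors $v$. The Riccati equation now shows that $\Rm(\cdot,v)v$ is a multiple of the identity on $v^\perp$ for every $v$. By Schur's theorem, $X$ has constant curvature. Since it contains a flat plane, it is flat, which is a contradiction.
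\end{proof}

\begin{theorem}\label{thm:three}
Let $X$ be the universal cover of a closed nonpositively curved $3$-manifold $M$, and let $\bar\beta>1$. Call $(\alpha,\rho)$ \emph{safe} if \eqref{RIPPA} converges for all admissible fields, all $\beta_k\in[1,\bar\beta]$ and all starting points. The following are equivalent.
\begin{enumerate}
\item[(i)] All pairs $(\alpha,\rho)$ with $\alpha\ge0$ which are sufficiently close to $(0,1)$ are safe.
\item[(ii)] Some pair in $[0,1)\times[1,2)$ other than $(0,1)$ is safe.
\item[(iii)] $X$ is flat or Gromov hyperbolic.
\item[(iv)] $\pi_1(M)$ is virtually abelian or word hyperbolic.
\end{enumerate}
The same holds if only the admissible fields $A_f$ of monotone bifunctions which are convex in their second argument are considered.
\end{theorem}
\begin{proof}
After rescaling, $X$ has bounded geometry. If $X$ is Gromov hyperbolic, (i) follows from Theorem \ref{thm:hyp}. If $X$ is flat, it follows from Theorem \ref{thm:short}, since a rescaling achieves \eqref{eq:short}. Clearly (i) implies (ii). By Lemma \ref{lem:three} and Theorem \ref{thm:cycle}, (ii) implies (iii), also for the smaller class of fields. The equivalence of (iii) and (iv) follows from the flat torus theorem, Bieberbach's theorem and the \v Svarc--Milnor lemma (see \cite{BH}).
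\end{proof}

\begin{remark}
The universal cover of a closed nonpositively curved surface is always flat or Gromov hyperbolic. So, among covers of closed manifolds, the obstruction first appears in dimension three. It passes to every Hadamard manifold which contains one of our examples as a totally geodesic submanifold, because the formula for $h_k$ defines a convex function with the same properties on the larger space. The positive definite $n\times n$ matrices with the affine-invariant metric, $n\ge2$, contain a rescaled copy of $\mathbb H^2\times\R$. On them, every pair $(\alpha,\rho)$ as in Theorem \ref{thm:cycle} can therefore cycle, while for small parameters Theorem \ref{thm:short} gives convergence once \eqref{eq:short} has been observed.
\end{remark}

\end{document}
```

Typographical correction: in the statement of the theorem labelled `thm:hyp`, the second entry of the minimum should read `1/(50\delta)`, as in item (II) of the introduction.
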